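# Short Communication Protocols for Threshold Circuits of Small Depth and Energy and Unbounded Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much communication is needed to evaluate a sparsely active neural network whose input is split between two players. The energy of a circuit is the largest number of gates with non-zero output, taken over all inputs.

Our main result concerns $s$ threshold gates with arbitrary real weights, of which at most $e$ fire on each input. We give a deterministic protocol of $O(e\log^2 s)$ bits that outputs fewer than $64e$ gates, among which are all the gates that fire. The cost depends neither on the weights nor on the input length. This extends Yannakakis's theorem on disjoint rectangles to halfspaces.

As a consequence, a threshold or ReLU circuit with $2n$ Boolean inputs, size $s$, depth $d$, energy $e$ and arbitrary real weights can be evaluated with $O(ed(\log^2 s+\log n))$ Equality queries. If each half of the input may be preprocessed arbitrarily, circuits with $e,d,\log s\le \mathrm{polylog}(n)$ compute exactly the functions in the communication class $\mathsf{P}^{\mathsf{EQ}}$. For small integer weights we obtain ordinary deterministic protocols, and their term $ed\log^2 s$ is optimal up to a factor $(\log\log s)^{O(1)}$.

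We also determine which other gates admit such a result. For a class of gates closed under deleting, duplicating and permuting rows and columns, a list of $O(e)$ gates can always be found with $\mathrm{poly}(e,\log s)$ bits if and only if the class excludes some identity matrix.

## 1 Introduction

**Background.** Firing is metabolically expensive, so only a small fraction of cortical neurons can be active at once [11]. To study what this constraint costs in computational power, Uchizawa, Douglas and Maass [16] introduced the *energy* of a threshold circuit, the largest number of gates that output one on a single input. They showed that a linear decision tree with $l$ leaves can be turned into a circuit of size $O(l)$ and energy $O(\log l)$. Small energy therefore suffices for any computation that makes few linear tests per input. A sparse circuit, however, may run a huge number of tests in parallel, provided that few of them succeed. How much does it gain from this freedom?

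Work on this question has concentrated on lower bounds. Uchizawa and Takimoto [17] proved that a circuit of depth $d$ and energy $e$ for Inner Product has size $2^{\Omega(n/e^d)}$. Uchizawa and Abe [15] replaced $e^d$ by $ed$ at the price of bounding the weights. If a circuit of size $s$ with integer weights of magnitude at most $w$ computes $f(x,y)$, where $x,y\in\{0,1\}^n$, then the communication matrix of $f$ satisfies

$$\log \mathrm{rk}(M_f)=O(ed\log(snw)). \tag{1}$$

For discretized sigmoid and ReLU circuits they obtained $O(ed\log^3(snw))$. These bounds say nothing once $w\ge 2^{n/(ed)}$, although a single threshold gate can need exponential weights. They also give no procedure for finding the active gates.

For a simpler kind of gate, such a procedure is classical. Suppose Alice holds $x$ and Bob holds $y$. Yannakakis [18] showed that, given $s$ pairwise disjoint rectangles, $O(\log^2 s)$ bits suffice to find the one that contains $(x,y)$. Rectangles with bounded overlap were studied in [6, 10]. A threshold gate of weight $w$ splits into $2nw+1$ rectangles, so these results lead to bounds that again grow with $\log w$. Nisan's protocols [12] handle arbitrary weights, but they pay for every gate, active or not.

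**Our Results for Threshold Circuits.** We show that sparsity always lets the players discard almost all gates cheaply, whatever the weights are. They cannot hope to decide exactly which gates fire, because a single comparison $x\ge y$ already needs $n$ bits. We therefore ask for a short list. A *screening protocol* for a set of gates is a deterministic protocol whose transcript determines a list that contains every gate that fires.

**Theorem 1.** *Let $X,Y$ be finite sets, and let $g_i(x,y)=[a_i(x)+b_i(y)\ge0]$ for $i=1,\dots,s$, where $a_i$ and $b_i$ are arbitrary real functions. Suppose that at most $e$ of the $g_i$ equal one on each $(x,y)\in X\times Y$. Then there is a screening protocol of $O(e\log^2 s)$ bits whose list has fewer than $64e$ gates.*

We apply Theorem 1 to a circuit one level at a time. Write $D(f)$ for deterministic communication complexity, $D^{\mathrm{EQ}}(f)$ for the same measure with an Equality oracle, and $R(f)$ for bounded-error randomized communication complexity.

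**Theorem 2.** *Let $f:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ be computed by a circuit of size $s$, depth $d$ and energy $e$ in which the zero set of every activation function is an interval.*

*(i) If every activation function is piecewise affine with at most $r$ pieces, then for arbitrary real weights*
$$D^{\mathrm{EQ}}(f)=O\big(ed(\log^2 s+\log r\log n)\big).$$

*(ii) If the weights on the input variables are integers of magnitude at most $w$, then*
$$D(f)=O\big(ed(\log^2 s+\log(nw))\big).$$

Threshold and ReLU circuits have $r=2$. Part (i) thus keeps the product $ed$ of Eq. (1) and needs no weight bound or discretization. Part (ii) covers the discretized circuits of [15] with weights on a uniform grid. Since $\log\mathrm{rk}(M_f)\le D(f)$, it lowers their cubic bound to a quadratic one.

Because Theorem 2 is a simulation, every randomized communication lower bound carries over to sparse circuits, even those that may err.

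**Corollary 3.** *Suppose that a distribution over threshold or ReLU circuits with arbitrary real weights, each of size at most $s$, depth at most $d$ and energy at most $e$, computes a total or partial function $f$ with error at most $1/3$. Then $R(f)=O(ed(\log^2s+\log n))$.*

For example, $ed(\log^2s+\log n)=\Omega(n)$ for Disjointness [13] and for Gap Hamming Distance [2]. Disjointness has large monochromatic rectangles, so it is outside the reach of the rectangle method for linear decision lists [4, 14]. The corollary also gives $\Omega(\sqrt n)$ for $\mathrm{SINK}\circ\mathrm{XOR}$, whose approximate rank is only polynomial [5].

The simulation has a converse. Recall that $\mathsf P^{\mathsf{EQ}}$ consists of the function families with $D^{\mathrm{EQ}}(f_n)\le\mathrm{polylog}(n)$; see [3].

**Corollary 4.** *Allow a circuit to read arbitrary real features of $x$ alone and of $y$ alone. Then a family $f_n$ has threshold circuits with $e,d,\log s\le\mathrm{polylog}(n)$ if and only if it belongs to $\mathsf P^{\mathsf{EQ}}$. The same holds for ReLU circuits.*

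In this two-party setting, the answer to the opening question is that shallow sparse circuits gain only polynomially over making tests one at a time.

Theorem 2 has $\log^2 s$ where Eq. (1) has $\log s$. The next theorem shows that ordinary deterministic protocols need the square and the full product $ed$ simultaneously.

**Theorem 5.** *For infinitely many $N$, and all $e,d\ge2$ with $z=(e-1)(d-1)\le N$, there is a threshold circuit of size $s=zN+1$, depth $d$, energy at most $e$ and weight one, on $2zN$ variables, whose function $f$ satisfies*
$$D(f)\ge ed\log^2s/(\log\log s)^{O(1)}.$$

The same construction shows that the cost in Theorem 1 is optimal up to such a factor.

**Our Result for Other Gates.** Theorem 1 is false for exact threshold gates, which test whether a linear form equals a given value. These gates contain large identity matrices, and we prove that this is the only obstruction. We identify a gate with its Boolean communication matrix.

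**Theorem 6.** *Let $\mathcal G$ be a class of Boolean matrices closed under deleting, duplicating and permuting rows and columns.*

*(i) Suppose that, for some $m\ge1$, no member of $\mathcal G$ contains an identity matrix of order $m+1$. Then any $s$ gates from $\mathcal G$, of which at most $e$ fire on each input, have a screening protocol of $O(m^3e^2\log^2s)$ bits with a list of fewer than $64me$ gates.*

*(ii) Otherwise, for every $s$ there are $s$ gates from $\mathcal G$, of which at most one fires on each input, such that every screening protocol with $c$ bits and lists of at most $t$ gates has $c+t\ge s$.*

Part (ii) follows from a known example [4, 5]. The new direction is part (i).

**Organization.** Section 2 fixes the models. Section 3 proves Theorems 1 and 2 and Corollary 3. Section 4 proves Theorem 5 and Corollary 4. Section 5 proves Theorem 6, and Section 6 discusses limitations. Three routine proofs are in the Appendix.

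## 2 Preliminaries

We write $[s]=\{1,\dots,s\}$, and $[P]\in\{0,1\}$ for the truth value of a statement $P$. Logarithms have base two. Throughout, $s,n,r\ge2$ and $e,w\ge1$.

### 2.1 Circuit Model

#### 2.1.1 Circuits

A circuit on $x,y\in\{0,1\}^n$ is an acyclic network of gates. A gate $g$ outputs $\varphi_g(p_g)$, where $\varphi_g:\mathbb R\to\mathbb R$ is its *activation function* and

$$p_g(x,y)=p_g^x(x)+p_g^y(y)+\sum_h w_{h,g}\,h(x,y)-t_g$$

is its *potential*. The sum ranges over the gates that feed $g$. Ordinarily $p_g^x$ and $p_g^y$ are linear forms. In a circuit *with preprocessing* they are arbitrary real functions.

We require $\varphi_g^{-1}(0)$ to be a non-empty interval, which following [15] we call the *silent range*. A threshold gate has $\varphi(u)=[u\ge0]$, and a ReLU gate has $\varphi(u)=\max(u,0)$. The output gate is always a threshold gate. An activation function has at most $r$ pieces if $\mathbb R$ splits into at most $r$ intervals on each of which it is affine.

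A gate fed by no other gate has *level* one. The level of any other gate is one more than the largest level of a gate that feeds it. The *size* is the number of gates, and the *depth* is the largest level. The *energy* is the maximum, over all $(x,y)$, of the number of gates with non-zero output.

#### 2.1.2 Neural Sets

Let $X,Y$ be finite and non-empty. A *neural set* is a collection of functions $g_1,\dots,g_s:X\times Y\to\{0,1\}$, which we also call gates. It has energy at most $e$ if $\sum_i g_i(x,y)\le e$ for all $(x,y)$. A *threshold gate on $X\times Y$* has the form $[a(x)+b(y)\ge0]$. Since the domain is finite, a strict inequality can also be written in this form.

Let $\mathrm{id}(g)$ be the largest order of an identity submatrix of $g$, allowing permutations. For $U\subseteq X$, let
$$N_g(U)=\{y: g(x,y)=1\text{ for some }x\in U\},$$
and define $N_g(V)\subseteq X$ for $V\subseteq Y$ symmetrically. A rectangle $U\times V$, possibly empty, is *silent* for $g$ if $g$ vanishes on it.

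**Fact 1.** *The following hold, and also hold with rows and columns exchanged.*

*(i) A threshold gate has $\mathrm{id}(g)\le1$.*

*(ii) If $\mathrm{id}(g)\le m$, every $U\subseteq X$ has a subset $U'$ with $|U'|\le m$ and $N_g(U')=N_g(U)$.*

*(iii) If $\mathrm{id}(g)\le1$, the sets $N_g(U)$ form a chain under inclusion.*

The proof is in the Appendix.

### 2.2 Communication Protocols

Players have unlimited computational power. In an *Equality query*, each player chooses a string that depends on their own input and on the earlier answers, and both learn whether the two strings are equal. Sending a bit is a special case. The measure $D^{\mathrm{EQ}}(f)$ is the least worst-case number of queries whose answers determine $f$. Randomized protocols use public coins.

We use two published results.

**Fact 2** (Harms and Riazanov [7]). *For every constant $\varepsilon>0$, a function computable with $c\ge1$ Equality queries has a randomized protocol of $O(c)$ bits with error at most $\varepsilon$.*

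For a graph $G$, the function $\mathrm{CIS}_G$ takes a clique $x$ and an independent set $y$, and equals one if they intersect. Let $C^0(G)$ be the least number of rectangles of zeros of $\mathrm{CIS}_G$ that cover all its zeros.

**Theorem 7** (Balodis, Ben-David, Göös, Jain and Kothari [1]). *For infinitely many $N$ there is an $N$-vertex graph $G$ with $\log C^0(G)\ge\log^2N/(\log\log N)^{O(1)}$.*

## 3 Protocols for Threshold Circuits

### 3.1 Screening a Neural Set

**Theorem 1 (restated).** *A neural set of $s$ threshold gates with energy at most $e$ has a screening protocol of $O(e\log^2s)$ bits with a list of fewer than $64e$ gates.*

Yannakakis's protocol repeatedly halves a set of candidate rectangles. A threshold gate may consist of arbitrarily many rectangles, so we need another measure of progress. We count the *sets* of gates for which the players have no reliable way to certify that some member is silent. We show that all such sets are small. We then show that a firing gate outside a short list lets one player eliminate a quarter of them.

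With Section 5 in mind, we work with any neural set $g_1,\dots,g_s$ of energy at most $e$ in which every gate has $\mathrm{id}(g_i)\le m$, where $m\ge1$. We write $N_i$ for $N_{g_i}$.

A *test* for $H\subseteq[s]$ is a random triple $(i,U,V)$ such that $i\in H$ and $U\times V$ is silent for $g_i$. Its *error* on a non-empty rectangle $A\times B\subseteq X\times Y$ is

$$\max_{x\in A}\Pr[x\notin U]+\max_{y\in B}\Pr[y\notin V].$$

We call $H$ *ambiguous* on $A\times B$ if no test for $H$ has error less than $1/2$. Let $\Delta(A,B)$ be the family of ambiguous sets. Three properties are immediate:

- The empty set is ambiguous, since it has no test.
- Every subset of an ambiguous set is ambiguous.
- If $A'\subseteq A$ and $B'\subseteq B$, then $\Delta(A',B')\subseteq\Delta(A,B)$.

**Lemma 8.** *Every ambiguous set has fewer than $16me$ elements.*

*Proof.* Let $H\neq\emptyset$ be ambiguous on $A\times B$. Consider the finite zero-sum game in which the minimizer picks a triple $(i,U,V)$ as above, the maximizer picks $(x,y)\in A\times B$, and the payoff is $[x\notin U]+[y\notin V]$. Its value is at least $1/2$. By the minimax theorem there is a distribution on $A\times B$ whose marginals $\mu,\nu$ satisfy

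$$\mu(X\setminus U)+\nu(Y\setminus V)\ge 1/2 \tag{2}$$

for every $i\in H$ and every rectangle $U\times V$ silent for $g_i$.

Fix $i\in H$, and put
$$U=\{x:\nu(N_i(\{x\}))<1/(4m)\},\qquad V=Y\setminus N_i(U).$$
This rectangle is silent for $g_i$. By Fact 1(ii), $N_i(U)$ is the union of the neighborhoods of at most $m$ rows of $U$, so $\nu(Y\setminus V)<1/4$. Eq. (2) then gives $\mu(X\setminus U)>1/4$. Hence $g_i$ fires with probability more than $1/(16m)$ under the product distribution $\mu\times\nu$.

The energy bound holds on all of $X\times Y$, so these probabilities sum to at most $e$. Thus $|H|<16me$. ∎

The next lemma is the source of progress. It holds for arbitrary gates.

**Lemma 9.** *Suppose $H\in\Delta(A,B)$ and $H\cup\{j\}\notin\Delta(A,B)$. Then there is a rectangle $U_{j,H}\times V_{j,H}$, silent for $g_j$, such that*

*(a) $H\notin\Delta(A',B)$ for every non-empty $A'\subseteq A\setminus U_{j,H}$;*

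*(b) $H\notin\Delta(A,B')$ for every non-empty $B'\subseteq B\setminus V_{j,H}$;*

*(c) $U_{j,H}=X\setminus N_j(V_{j,H})$ and $V_{j,H}=Y\setminus N_j(U_{j,H})$.*

*Proof.* Take a test $(i,U,V)$ for $H\cup\{j\}$ with error less than $1/2$ on $A\times B$, and let $q=\Pr[i=j]$. Since $H$ is ambiguous, $q>0$. Define

$$U^*=\{x\in X:\Pr[x\notin U\mid i=j]<1/2\},$$
$$V^*=\{y\in Y:\Pr[y\notin V\mid i=j]<1/2\}.$$

If $(x,y)\in U^*\times V^*$, then by the union bound some outcome with $i=j$ has $(x,y)\in U\times V$. So $U^*\times V^*$ is silent for $g_j$.

Let $A'\subseteq A\setminus U^*$ be non-empty. Every $x\in A'$ satisfies $\Pr[x\notin U,\ i=j]\ge q/2$. Therefore, for all $x\in A'$ and $y\in B$,

$$\Pr[x\notin U,\ i\ne j]+\Pr[y\notin V,\ i\ne j]<\frac12-\frac q2=\frac{1-q}{2}.$$

In particular $q<1$. Conditioning on $i\ne j$ gives a test for $H$ with error less than $1/2$ on $A'\times B$. This proves (a) for $U^*$, and (b) for $V^*$ is symmetric.

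Finally, extend $U^*\times V^*$ to a maximal silent rectangle of $g_j$. Properties (a) and (b) persist, and maximality gives (c). ∎

For $\Delta=\Delta(A,B)$, define

$$\Delta_j=\{H\in\Delta:H\cup\{j\}\notin\Delta\},\qquad L=\{j:|\Delta_j|<|\Delta|/2\}.$$

The following count is the standard edge bound for a family closed under subsets, as used for one-inclusion graphs [8].

**Lemma 10.** *$|L|<64me$.*

*Proof.* The family $\Delta\setminus\Delta_j$ consists of the members of $\Delta$ that contain $j$, together with the sets obtained from them by deleting $j$. Hence, by Lemma 8,

$$|L|\cdot\frac{|\Delta|}{2}\le\sum_j|\Delta\setminus\Delta_j|=2\sum_{H\in\Delta}|H|<32me\,|\Delta|. \qquad ∎$$

We now describe the protocol. The players maintain a rectangle $A\times B$ that contains their input $(x,y)$ and is determined by the transcript. Initially it is $X\times Y$. From it they compute $\Delta$, $L$ and a fixed choice of the rectangles in Lemma 9. For $j\notin L$, put

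$$\mathcal K_j(x)=\{H\in\Delta_j:x\notin U_{j,H}\},\qquad \mathcal K'_j(y)=\{H\in\Delta_j:y\notin V_{j,H}\}.$$

Alice *can move* at $j$ if $|\mathcal K_j(x)|\ge|\Delta_j|/2$. Bob can move at $j$ if $|\mathcal K_j'(y)|\ge|\Delta_j|/2$. Each round goes as follows.

1. Each player says whether they can move at some $j\notin L$. If neither can, they stop and output $L$.
2. If Alice can move, she sends such a $j$ and specifies a family $\mathcal K\subseteq\mathcal K_j(x)$ with $|\mathcal K|\ge|\Delta_j|/2$. The players replace $A$ by $A\setminus\bigcup_{H\in\mathcal K}U_{j,H}$.
3. If only Bob can move, he acts symmetrically, and they update $B$.

**Lemma 11.** *If $\mathcal K$ can always be specified with $b$ bits, this is a screening protocol of $O(me\log s\,(\log s+b))$ bits with a list of fewer than $64me$ gates.*

*Proof.* The updates keep $(x,y)$ in $A\times B$. Suppose $g_j(x,y)=1$ and $j\notin L$. Then $(x,y)$ lies in none of the silent rectangles $U_{j,H}\times V_{j,H}$, so $\mathcal K_j(x)\cup\mathcal K'_j(y)=\Delta_j$, and one of the players can move. Hence, when the protocol stops, $L$ contains every gate that fires. Lemma 10 bounds its size.

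By Lemma 9, a move removes every member of $\mathcal K$ from $\Delta$, and it adds no set. Since $|\mathcal K|\ge|\Delta_j|/2\ge|\Delta|/4$, the size of $\Delta$ falls to at most $3/4$ of its value. Initially $|\Delta|\le(s+1)^{16me}$ by Lemma 8, and $\Delta$ always contains the empty set. So there are $O(me\log s)$ rounds, each of $O(\log s+b)$ bits. ∎

*Proof of Theorem 1.* By Fact 1(i) we may take $m=1$. For fixed $j$, the sets $U_{j,H}$ form a chain, by Lemma 9(c) and Fact 1(iii). Order $\Delta_j$ so that these sets increase, breaking ties in a fixed way. Then $\mathcal K_j(x)$ is an initial segment of $\Delta_j$.

Whenever Alice can move at $j$, she may therefore take $\mathcal K$ to be the first $\lceil|\Delta_j|/2\rceil$ members. Bob knows this family already. The same applies to his moves, so Lemma 11 holds with $b=0$. ∎

### 3.2 Simulating a Circuit

**Theorem 2 (restated).** *Let a circuit of size $s$, depth $d$ and energy $e$ compute $f$.*

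*(i) If its activation functions have at most $r$ pieces, then $D^{\mathrm{EQ}}(f)=O(ed(\log^2s+\log r\log n))$, even with preprocessing.*

*(ii) If its input weights are integers of magnitude at most $w$, then $D(f)=O(ed(\log^2s+\log(nw)))$.*

Once the behavior of the lower levels is fixed, the gates of the next level become threshold gates on the inputs. They are sparse only on the inputs where that behavior actually occurs, and these inputs need not form a rectangle. We therefore evaluate comparisons in a way that leaves both players inside a rectangle that they both know.

**Claim 12.** *Suppose both players know a rectangle $A\times B\subseteq\{0,1\}^n\times\{0,1\}^n$ that contains their input, and real functions $a$ on $A$ and $b$ on $B$. With $O(\log n)$ Equality queries they can both learn a subrectangle that contains their input and on which $a+b$ is always negative, always zero, or always positive.*

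The proof is in the Appendix.

*Proof of Theorem 2.* We first prove (i). Before processing level $l$, we maintain the following invariant. Both players know a rectangle $A\times B$ containing their input. For every gate $h$ of level less than $l$, they know functions $a_h,b_h$ such that $h(x,y)=a_h(x)+b_h(y)$ on all of $A\times B$. For $l=1$ this holds with the full domain.

By the invariant, the potential of each gate $g$ of level $l$ is, on $A\times B$, a known function of $x$ plus a known function of $y$. The two events that this potential lies above the silent range, and that it lies below the silent range, are therefore threshold gates on $A\times B$. One of them occurs exactly when $g$ has non-zero output, and they never both occur. We obtain a neural set of at most $2s$ threshold gates with energy at most $e$ on $A\times B$.

The players run Theorem 1 on this neural set, and restrict $A\times B$ to the inputs that give the same transcript. This costs $O(e\log^2s)$ bits. All gates of level $l$, except fewer than $64e$ listed ones, now output zero throughout the rectangle.

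For each listed gate, the players find the piece that contains its potential by binary search, using Claim 12 at most $\lceil\log r\rceil$ times. On the resulting rectangle, the output of the gate is a fixed affine function of its potential. This restores the invariant, at a cost of $O(e(\log^2s+\log r\log n))$ queries for the level.

After the last level, the output gate is constant on the rectangle, and Alice sends its value. Each player computes the current rectangle from their own input and the earlier answers, and the two always obtain the same rectangle. So this is a valid protocol with Equality queries.

For (ii), we use the stronger invariant that every lower gate is constant on $A\times B$. After screening, the players exchange the integers $p_g^x(x),p_g^y(y)\in[-nw,nw]$ for each listed gate $g$. This fixes its potential, and hence its output, on the new rectangle. The cost is $O(e(\log^2s+\log(nw)))$ bits per level, with no queries. ∎

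The proof uses only that at most $e$ gates *in each level* are active.

*Proof of Corollary 3.* The players sample a circuit with public coins and evaluate it by Theorem 2(i) and Fact 2, with $\varepsilon=1/12$. The total error is at most $5/12$. A constant number of repetitions reduces it to $1/3$. ∎

## 4 Tightness of the Bounds

### 4.1 A Matching Lower Bound

**Theorem 5 (restated).** *For infinitely many $N$, and all $e,d\ge2$ with $z=(e-1)(d-1)\le N$, some threshold circuit of size $s=zN+1$, depth $d$, energy at most $e$ and weight one, on $2zN$ variables, computes a function with $D(f)\ge ed\log^2s/(\log\log s)^{O(1)}$.*

We arrange copies of the graph in Theorem 7 using the layered construction of [15]. We then apply the direct-sum argument for rectangle covers from [9].

*Proof.* Let $G$ be the graph of Theorem 7, with vertex set $[N]$. For $v\in[N]$ and $x,y\in\{0,1\}^N$, define

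$$T_v(x,y)=x_v\wedge y_v\wedge\bigwedge_{u\ne v,\ u\not\sim v}\overline{x_u}\ \wedge\bigwedge_{u\sim v}\overline{y_u}.$$

For $u\neq v$, the terms $T_u$ and $T_v$ conflict on $y_u$ if $u\sim v$, and on $x_u$ otherwise. So at most one term is true on any Boolean input. If $x$ is a clique and $y$ is an independent set, then $T_v=x_v\wedge y_v$.

Take $z$ copies of these terms on disjoint variables, and put $e-1$ copies in each of the levels $1,\dots,d-1$. Add to each term the negations of all gates in lower levels. Let the output gate be the OR of all the other gates. Every gate is a threshold gate with weights in $\{-1,0,1\}$. Among the levels $1,\dots,d-1$, only the lowest one with a true term has active gates, so the energy is at most $e$. On cliques and independent sets, the circuit computes the OR of $z$ copies of $\mathrm{CIS}_G$.

Suppose this function has a protocol of $c$ bits, and let $Z$ be any non-empty set of zeros of $\mathrm{CIS}_G$. Some rectangle of zeros produced by the protocol contains a $2^{-c}$ fraction of $Z^z$. Its $z$ projections are rectangles of zeros of $\mathrm{CIS}_G$, and one of them contains at least a $2^{-c/z}$ fraction of $Z$.

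There are at most $4^N$ zeros, so covering greedily gives $C^0(G)\le3N2^{c/z}$. Hence

$$c\ge z\big(\log C^0(G)-\log(3N)\big).$$

The theorem follows, since $z\ge ed/4$ and $\log s=\Theta(\log N)$. ∎

For $d=2$, each gate of the first level is a conjunction and can be evaluated with two bits. A screening protocol for that level with $c$ bits and lists of size $t$ thus gives $D(f)\le c+2t$. So the cost in Theorem 1 is also optimal up to $(\log\log s)^{O(1)}$ in this range of parameters.

### 4.2 From Protocols to Circuits

The following lemma adapts the conversion of linear decision trees in [16]. Its proof is in the Appendix.

**Lemma 13.** *If $D^{\mathrm{EQ}}(f)\le c$, where $c\ge1$, then $f$ has a threshold circuit with preprocessing of size $2^{O(c)}$, depth $O(c)$ and energy $O(c)$. It also has a ReLU circuit with preprocessing with the same bounds.*

Corollary 4 follows from Lemma 13 and Theorem 2(i).

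## 5 Screening Other Gates

**Theorem 6 (restated).** *Let $\mathcal G$ be closed under deleting, duplicating and permuting rows and columns.*

*(i) If $\mathrm{id}(g)\le m$ for all $g\in\mathcal G$, where $m\ge1$, every neural set of $s$ gates from $\mathcal G$ with energy at most $e$ has a screening protocol of $O(m^3e^2\log^2s)$ bits with a list of fewer than $64me$ gates.*

*(ii) If $\mathrm{id}$ is unbounded on $\mathcal G$, then for every $s$ some neural set of $s$ gates from $\mathcal G$ with energy one requires $c+t\ge s$, where $c$ is the number of bits and $t$ is the list size.*

*Proof.* For (i), it suffices by Lemma 11 to specify $\mathcal K=\mathcal K_j(x)$ with $b=O(m^2e\log s)$ bits. Bob's case is symmetric. Put

$$\mathcal N=\{H\in\Delta_j:x\in U_{j,H}\},\qquad W=\bigcap_{H\in\mathcal N}U_{j,H},$$

where $W=X$ if $\mathcal N$ is empty. By Lemma 9(c),

$$X\setminus W=N_j\Big(\bigcup_{H\in\mathcal N}V_{j,H}\Big).$$

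By Fact 1(ii), at most $m$ columns of this union already have neighborhood $X\setminus W$. Choose for each such column a member $H\in\mathcal N$ whose set $V_{j,H}$ contains it. The sets $U_{j,H}$ of these at most $m$ members intersect exactly in $W$.

Alice names these members, using $O(m\log(|\Delta|+1))=O(m^2e\log s)$ bits. Bob then knows $W$. Since $x\in W$, we have $\mathcal N=\{H\in\Delta_j:W\subseteq U_{j,H}\}$. So he can recover $\mathcal K_j(x)=\Delta_j\setminus\mathcal N$.

For (ii), we use the function $\mathrm{SINK}\circ\mathrm{XOR}$ of [5] and the entropy argument of [4, Theorem 43]. Each player holds one bit for every edge of the complete graph on $[s]$, and $x\oplus y$ encodes a tournament. The gate $g_v$ fires if $v$ is a sink, so at most one gate fires.

Let $E_v$ be the set of edges at $v$. Then $g_v$ tests whether $x|_{E_v}=y|_{E_v}\oplus\sigma_v$, for a fixed string $\sigma_v$. Its matrix is an identity matrix with rows and columns duplicated and permuted, so it lies in $\mathcal G$. It is also an exact threshold gate.

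A protocol of $c$ bits has a transcript whose rectangle satisfies $\log|A\times B|\ge s(s-1)-c$. Let $A_v,B_v$ be the projections of $A,B$ to $E_v$. If $v$ is not on the list of this transcript, then $A_v$ and $B_v\oplus\sigma_v$ are disjoint, so $|A_v||B_v|\le2^{2(s-1)-2}$. Every edge lies in two of the sets $E_v$, so Shearer's inequality gives

$$2\log|A\times B|\le\sum_v\log(|A_v||B_v|)\le2s(s-1)-2(s-t).$$

Hence $c\ge s-t$. ∎

## 6 Conclusions

We have shown that the cost of evaluating a threshold or ReLU circuit across a partition of its inputs is governed by its depth and energy. The size enters only polylogarithmically, and the weights do not enter at all if Equality queries are allowed. The property of a threshold gate that makes this possible is the absence of large identity submatrices.

Two restrictions should be kept in mind. First, the energy bound must hold on the whole product domain. The gates $x_i\wedge y_i$ show that this cannot be dropped: even under the promise that at most one of them fires, deciding whether one does takes $\Omega(s)$ bits [13]. Second, our protocols save communication, and we make no claim about their running time.

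We leave open whether the dependence on $e$ in Theorem 6(i) can be made linear, and what the optimal cost of screening is for more than two players.

## 7 Appendix

### 7.1 Proof of Fact 1

(i) Suppose rows $x,x'$ and columns $y,y'$ form an identity submatrix. The sum $a(x)+a(x')+b(y)+b(y')$ is non-negative by the diagonal entries and negative by the other two, a contradiction.

(ii) Take a minimal $U'\subseteq U$ with $N_g(U')=N_g(U)$. Each row of $U'$ has a neighbor shared with no other row of $U'$. These rows and neighbors form an identity submatrix, so $|U'|\le m$.

(iii) By (ii), $N_g(U_1)\cup N_g(U_2)$ is empty or is the neighborhood of a single row of $U_1\cup U_2$. It therefore equals $N_g(U_1)$ or $N_g(U_2)$. ∎

### 7.2 Proof of Claim 12

The values $a(x)$ for $x\in A$ and $-b(y)$ for $y\in B$ form a set of at most $2^{n+1}$ reals. Replace each value by its rank in this set, written as a string of $n+1$ bits.

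By binary search with $O(\log n)$ Equality queries, the players find the length of the longest common prefix of their two strings. Each player then knows the prefix itself. If the strings differ, Alice sends her next bit, and Bob's next bit is its complement. Both players now know the rectangle of inputs in $A\times B$ whose strings have this prefix and, if applicable, these next bits. The order between $a$ and $-b$ is constant on it. ∎

### 7.3 Proof of Lemma 13

Encode the strings of each query as integers, and replace the query by two comparisons. This gives a binary decision tree of depth at most $2c$. Its node $v$ asks whether $a_v(x)+b_v(y)\ge0$, for integer-valued functions $a_v,b_v$.

Let $P_v$ and $Q_v$ be the sets of ancestors at which the path to $v$ answers yes and no, respectively. Let $W$ be a positive integer larger than every value of every $a_v+b_v$. For each internal node define

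$$g_v=\Big[a_v(x)+b_v(y)-W\sum_{u\in P_v}(1-g_u)-W\sum_{u\in Q_v}g_u\ge0\Big].$$

By induction on depth, $g_v=1$ exactly when the input reaches $v$ and answers yes there. Indeed, both sums vanish if the input reaches $v$. Otherwise the ancestor at which the input leaves the path contributes $-W$. So at most $2c$ of these gates fire.

Let $\ell(v)$ be the label of the leaf reached from $v$ by always answering no, and let $v^+$ be the yes-child of $v$. Telescoping along the path of the input gives

$$f=\ell(\mathrm{root})+\sum_v g_v\big(\ell(v^+)-\ell(v)\big).$$

One threshold gate therefore computes the output. The circuit has size at most $4^c$, and depth and energy at most $2c+1$.

For ReLU circuits, note that every potential $u$ above is an integer, so $[u\ge0]=\max(u+1,0)-\max(u,0)$. Both terms vanish when $u<0$. Replacing each $g_v$ by these two gates at most doubles the size and the energy. ∎
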